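\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Task Replication for Shared Vehicular Cloud: Matching Every Deadline-Miss Probability with Constant Speed-Up under Memoryless Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replicating a task on several vehicles helps it meet its deadline, but every replica occupies a vehicle that other tasks need. This paper asks how small the miss probabilities of many competing tasks can be made at the same time. Service times are exponential, with known rates that may depend arbitrarily on the vehicle, the task and the time. Tasks arrive independently and vehicles can be time-shared. We give a priority policy, called PACT-V (Plan-And-Claim Task replication for Vehicular cloud), that is driven by a linear relaxation. For every adaptive scheduling policy there is a solution of the relaxation with which PACT-V, on vehicles $16$ times as fast, misses each deadline of each task with no greater probability. The factor does not depend on the size of the system or on how small these probabilities are, and no policy can realize all solutions of the relaxation with a factor below $2$. We then determine the price of delayed feedback when rates are constant in time. If completions are reported after a delay $\Delta$ and the speed-up is $\sigma\ge768$, a miss probability $\delta\le1/2$ is preserved by extending the deadline by $O(\Delta\ln\ln(2/\delta)/\ln\sigma)$. For small $\delta$ this order is necessary, even with one vehicle.
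\end{abstract}

\section{Introduction}
In Vehicular Cloud Computing (VCC), a roadside unit (RSU) serves computational tasks with the spare processors of nearby vehicles. No single vehicle can be trusted to answer in time, so the RSU sends replicas of a task to several of them and uses the first result. Chen and Xu \cite{chenxu} showed how an RSU can learn from context which vehicles to choose. Their formulation leaves out queueing at the vehicles, and it therefore separates into one small problem per task, which a greedy rule solves exactly.

In a busy cloud the problem does not separate, because a replica that protects one task delays another. The operator must then decide whether a list of requirements of the form ``task $j$ misses deadline $L_j$ with probability at most $\delta_j$'' can be met together, and how. This question is difficult even when all service statistics have been learned.

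There are three obstacles. First, the state of the system is the set of unfinished tasks, so the exact Markov decision process has exponential size. Second, the tolerances $\delta_j$ may be very small. A policy that achieves a constant fraction of the optimal success probability, or that is optimal up to a small additive error, can exceed them by an unbounded factor. Averages are also a poor guide here: a task that is late is unusually likely to be surrounded by late competitors. Third, feedback is delayed, so vehicles keep working on tasks that have already been completed elsewhere.

This paper overcomes these obstacles, at the cost of a constant factor in vehicle speed, for exponential service times with known rates, independent arrivals and time-shared vehicles. The proposed policy, PACT-V, starts from a \emph{plan} that respects the capacity of each vehicle only in expectation. Unfinished tasks place the claims prescribed by the plan, and each vehicle settles conflicts in favor of the task that it serves fastest. Our contributions are the following.

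1) We characterize the achievable completion-time distributions up to a constant speed-up. Every adaptive policy induces a plan (Proposition \ref{prop:plan}), and at speed $16$ PACT-V does at least as well as its plan for all tasks and all deadlines simultaneously (Proposition \ref{prop:main}). Rates may be unrelated and time-varying, and each task may have its own replication budget. With finitely many contexts and piecewise constant rates, a suitable plan is found by a linear program of pseudo-polynomial size.

2) We extend PACT-V to a feedback delay $\Delta$ (Proposition \ref{prop:delay}). For constant rates and speed $\sigma\ge768$, a task with tolerance $\delta\le1/2$ needs a deadline extension of at most $\Delta\ln\ln(2/\delta)/\ln(\sigma/96)$, whatever the number of tasks and vehicles.

3) We prove two limits. Speed $2$ is necessary for realizing every plan (Proposition \ref{prop:two}), and the deadline extension above has the optimal order for small $\delta$ (Proposition \ref{prop:lower}).

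Section II discusses earlier work and Section III gives the model. Section IV presents PACT-V and its guarantees, Section V gives the lower bounds, and Section VI concludes. The proofs are in the appendices.

\section{Related Work}
Jiang \emph{et al.} \cite{jiang} studied replication of competing deadline-constrained tasks in VCC and found that balancing the replicas is optimal when vehicles and tasks are statistically identical. In queueing theory, Shah \emph{et al.} \cite{shah} gave conditions under which redundancy lowers latency. Sun \emph{et al.} \cite{sun} proved near-optimality results in stochastic order for service times that depend on the server but not on the task. For rates that depend on both, Raaijmakers and Borst \cite{raai} studied stability. Stolyar and Ramanan \cite{stolyar} optimized delay tails at one server in the large-deviations limit. Our bounds hold at every finite deadline, for arbitrarily many unrelated servers.

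The closest model is multiprocessor scheduling under uncertainty \cite{malewicz}, in which unreliable machines may work on the same job. For the expected makespan of independent jobs, Lin and Rajaraman \cite{lin} gave a logarithmic approximation and Crutchfield \emph{et al.} \cite{crutch} a doubly logarithmic one. These results concern one batch of jobs on a fixed set of machines. We borrow two ideas from \cite{crutch}: replacing the replicas of a task by one hidden exponential requirement, and increasing work targets geometrically. Speed augmentation was introduced in \cite{speed}, and it yields strong guarantees for total weighted flow time on unrelated machines \cite{selfish}. We know of no earlier constant-factor guarantee for the miss probabilities of the individual tasks.

Relaxing a capacity constraint to its expectation goes back to Whittle \cite{whittle}. Scaling down a fractional solution and settling conflicts among independent claims is the method of contention resolution \cite{crs}. Recently D\"utting \emph{et al.} \cite{duetting} related Poisson matching to the scheduling of exponential jobs. Guarantees in \cite{crs,duetting} preserve a fraction of the reward, which does not control a small probability of failure. Our analysis combines exponential weights on remaining work, as in Kingman's bound \cite{kingman}, with an induction over sets of tasks that resembles the proof of the local lemma \cite{lll}.

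\section{System Model}
\subsection{Vehicular Cloud and System Overview}
An RSU manages a finite set $\V$ of vehicles and tasks $j=1,\dots,n$. Task $j$ has a random \emph{context} $\phi_j$. The contexts are independent and their distributions are known. The context determines
\begin{itemize}
\item a release time $r_j\in[0,\infty]$, where $\infty$ means that the task is never issued;
\item an integer budget $b_j\ge1$ on the number of simultaneous replicas;
\item service rates $\mu_{vj}(t)\ge0$, which vanish for $t<r_j$ and while vehicle $v$ is out of range.
\end{itemize}
Rates are bounded and all functions are measurable. We suppress the dependence on $\phi_j$, and write $\Pp_j$ and $\E_j$ for probability and expectation conditional on $\phi_j$.

At time $t$ the RSU gives task $j$ a share $z_{vj}(t)\ge0$ of vehicle $v$, which is zero before release, subject to
\begin{equation}\label{eq:shares}
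\sum\nolimits_j z_{vj}(t)\le1,\qquad \sum\nolimits_v z_{vj}(t)\le b_j .
\end{equation}
Such shares are mixtures of integral assignments and represent time-sharing without overhead.

\subsection{Service Delay and Feedback}
At \emph{speed} $\sigma$, a replica of task $j$ on vehicle $v$ finishes at rate $\sigma\mu_{vj}(t)z_{vj}(t)$, independently of other replicas. The task is completed when at least one replica finishes. We use the following equivalent description. The \emph{work} given to task $j$ is
\begin{equation}
W_j(t)=\sigma\int_0^t\sum\nolimits_v\mu_{vj}(s)z_{vj}(s)\,ds ,
\end{equation}
and the task is completed at $\tau_j=\inf\{t:W_j(t)\ge Q_j\}$. The \emph{requirements} $Q_j$ are exponential with mean $1$, independent of each other and of the contexts, and hidden from every policy.

With \emph{feedback delay} $\Delta$, the RSU learns of a completion at time $\tau_j+\Delta$. An \emph{oracle} is any policy, possibly randomized, that runs at speed $1$ with $\Delta=0$, knows all contexts from time $0$, and has unlimited computing power. PACT-V will use $\phi_j$ only from time $r_j$ onward.

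\textbf{Remark 1}: An index $v$ can also stand for a Poisson stream of passing vehicles with intensity $\Lambda_v(t)$. Suppose that each of them takes one replica, that a replica of task $j$ succeeds with probability $p_{vj}$, and that there are no budgets. Giving a passing vehicle task $j$ with probability $z_{vj}(t)$ yields the model above with $\mu_{vj}=\Lambda_vp_{vj}$. The speed $\sigma$ is then a multiple of the traffic density.

\subsection{Problem Formulation}
Let task $j$ have a deadline $L_j$, a tolerance $\delta_j$ and a penalty $w_j\ge0$, all of which may depend on its context. Let $\eta\ge0$ be the price of vehicle time. The RSU wishes to solve
\begin{align*}
\textbf{P1:}\quad\min\ &\sum\nolimits_j\E\Big[w_j\one\{\tau_j>L_j\}+\eta\int_0^\infty\sum\nolimits_v z_{vj}(t)\,dt\Big]\\
\text{s.t. }\ &\Pp_j\{\tau_j>L_j\}\le\delta_j\quad\text{for all }j\text{ and }\phi_j .
\end{align*}
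We relax the problem by enforcing the capacity of a vehicle only on average.

\begin{definition}[Plan]
A plan consists of functions $x_j(t)$ and $y_{vj}(t)\ge0$, determined by $\phi_j$, with $y_{vj}(t)=0$ for $t<r_j$ and
\begin{subequations}
\begin{align}
&x_j(t)=1-\int_0^t\sum\nolimits_v\mu_{vj}(s)y_{vj}(s)\,ds,\label{eq:flow}\\
&y_{vj}(t)\le x_j(t),\qquad\sum\nolimits_v y_{vj}(t)\le b_jx_j(t),\label{eq:cap}\\
&\sum\nolimits_j\E[y_{vj}(t)]\le1 .\label{eq:load}
\end{align}
\end{subequations}
A \emph{relaxed plan} is defined in the same way, with $4x_j(t)$ in place of $x_j(t)$ in \eqref{eq:cap}.
\end{definition}
Every plan is a relaxed plan. Since rates are bounded, $x_j(t)>0$ for all $t$ in any relaxed plan.

\begin{proposition}[Plans Bound the Oracle]\label{prop:plan}
For every oracle, $x_j(t)=\Pp_j\{\tau_j>t\}$ and $y_{vj}(t)=\E_j[z_{vj}(t)\one\{\tau_j>t\}]$ form a plan.
\end{proposition}
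\begin{proof}See Appendix \ref{app:plan}.\end{proof}

For computation, suppose that each context takes finitely many values. Suppose also that there is a grid $0=t_0<\dots<t_H$ that contains all deadlines and finite release times, such that on each slot $[t_{k-1},t_k)$ the rates are constant and $(t_k-t_{k-1})\sum_v\mu_{vj}\le3/4$. Take $y$ constant on each slot and zero after $t_H$, and consider the linear program
\begin{align*}
\textbf{P2:}\quad\min\ &\sum\nolimits_j\E\Big[w_jx_j(L_j)+\eta\int_0^{t_H}\sum\nolimits_v y_{vj}(t)\,dt\Big]\\
\text{s.t. }\ &x_j(L_j)\le\delta_j\text{ and the constraints of a plan,}\\
&\text{with }x_j(t_{k-1})\text{ in place of }x_j(t)\text{ in \eqref{eq:cap} on slot }k .
\end{align*}
Averaging the $y$ of a plan over each slot preserves every $x_j(t_k)$, and $x_j$ is nonincreasing. Hence, by Proposition \ref{prop:plan}, \textbf{P2} is a relaxation of \textbf{P1} for oracles. Conversely, a solution of \textbf{P2} has $x_j(t)\ge x_j(t_{k-1})/4$ on slot $k$, so it is a relaxed plan. The size of \textbf{P2} is polynomial in $n$, $|\V|$, $H$ and the number of context values. The number $H$ grows with the product of the horizon and the largest total rate of a task.

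\section{Plan-and-Claim Task Replication}
\subsection{Claims and Priorities}
In PACT-V each task places a \emph{claim} $a_{vj}(t)\in[0,1]$ on each vehicle. Vehicle $v$ orders the tasks by decreasing rate $\mu_{vj}(t)$, with ties broken by release time and then by index. Write $i\succ_v j$ if $i$ comes before $j$ at the current time. Each task receives its claimed fraction of what the earlier tasks have left:
\begin{equation}\label{eq:rule}
z_{vj}(t)=a_{vj}(t)\prod\nolimits_{i\succ_v j}\big(1-a_{vi}(t)\big).
\end{equation}
Then $\sum_jz_{vj}=1-\prod_j(1-a_{vj})\le1$. Given a relaxed plan, define
\begin{equation}\label{eq:claim}
c_{vj}(t)=\frac{y_{vj}(t)}{4x_j(t)} .
\end{equation}
We have $c_{vj}\le1$ and $\sum_vc_{vj}\le b_j$, so claims of this form produce shares that satisfy \eqref{eq:shares}.

\subsection{PACT-V with Non-delayed Feedback}
Algorithm \ref{alg:one} gives the policy for $\Delta=0$. The plan is never recomputed, and a task follows its schedule of claims whether or not they have been honored.

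\begin{algorithm}[htb]
\caption{PACT-V with non-delayed feedback}\label{alg:one}
\begin{algorithmic}[1]
\State \textbf{Input}: a relaxed plan $(x,y)$.
\State At time $t$, set $a_{vj}(t)=c_{vj}(t)$ if task $j$ is released and unfinished, and $a_{vj}(t)=0$ otherwise.
\State Share each vehicle according to \eqref{eq:rule}.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
The following is our first main result.

\begin{proposition}[Simultaneous Tail Bound]\label{prop:main}
Let $\Delta=0$ and run Algorithm \ref{alg:one} at speed $16$ with any relaxed plan. Then, for all tasks, contexts, vehicles and times,
\[
\Pp_j\{\tau_j>t\}\le x_j(t)\qquad\text{and}\qquad\E_j[z_{vj}(t)]\le y_{vj}(t)/4 .
\]
In particular, for every oracle there is a plan under which each task's completion time is stochastically no larger than under that oracle.
\end{proposition}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

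The proof rests on the priority order. Whenever a claim of task $j$ is displaced, the displacing task receives at least as much work as $j$ loses. A task can therefore stay unfinished only if all the capacity that it has claimed has been consumed. We bound the probability of this for every set of tasks at once, by a quantity that is exponentially small in the \emph{union} of their claims. This controls the correlation between a late task and its competitors.

Applying the proposition to an optimal solution of \textbf{P2} gives an admission test together with a policy.

\begin{corollary}
Let $\Delta=0$ and assume the grid conditions of \textbf{P2}. If \textbf{P2} is infeasible, no oracle meets the constraints of \textbf{P1}. Otherwise PACT-V at speed $16$ meets all of them, at a cost no larger than that of any oracle that meets them.
\end{corollary}

\textbf{Remark 2}: The rates may also depend on a random mobility trace that is independent of the contexts and requirements. Propositions \ref{prop:plan} and \ref{prop:main} then hold conditionally on the trace. An oracle that does not foresee the trace induces a plan that does not foresee it, and Algorithm \ref{alg:one} uses only the current values of the plan. Computing such a plan requires solving \textbf{P2} over a tree of scenarios.

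\textbf{Remark 3}: Coarse estimates of the rates are enough. Suppose that the RSU knows only $\hat\mu\le\mu\le\rho\hat\mu$. It can plan and assign priorities with the rates $\rho\hat\mu$, and Proposition \ref{prop:main} then holds at speed $16\rho$ (Appendix \ref{app:main}).

\subsection{PACT-V with Delayed Feedback}
When $\Delta>0$, a completed task can absorb far more work than it needed before its completion is reported. Algorithm \ref{alg:two} prevents this. Whenever the work given to a task reaches the next power of $g$, the task stops claiming and waits for feedback. Its position in the plan is frozen during the wait. The RSU can do this because it knows $W_j(t)$ from its own decisions.

\begin{algorithm}[htb]
\caption{PACT-V with delayed feedback}\label{alg:two}
\begin{algorithmic}[1]
\State \textbf{Input}: a relaxed plan $(x,y)$, a factor $g\ge8$, a limit $U\in\{0,1,\dots\}\cup\{\infty\}$.
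\State The \emph{clock} $s_j(t)$ of task $j$ is $t$ minus the time that $j$ has spent paused.
\State When $W_j$ reaches $g^u$ for an integer $1\le u\le U$, pause task $j$ for time $\Delta$.
\State Withdraw task $j$ when its completion is reported or $W_j$ reaches $g^{U+1}$.
\State Set $a_{vj}(t)=c_{vj}(s_j(t))$ if task $j$ is neither paused nor withdrawn, and $a_{vj}(t)=0$ otherwise.
\State Share each vehicle according to \eqref{eq:rule}.
\end{algorithmic}
\end{algorithm}

A task that has paused uses its vehicles later than planned. The plan should therefore rely only on the rates that persist, namely
\begin{equation}
\underline\mu_{vj}(t)=\inf\{\mu_{vj}(t+u\Delta):u\in\mathbb{Z},\ 0\le u\le U\}.
\end{equation}
Our second main result is the following.

\begin{proposition}[Tail Bound with Delayed Feedback]\label{prop:delay}
Let $(x,y)$ be a relaxed plan for the rates $\underline\mu$. Run Algorithm \ref{alg:two} at speed $96g$ with feedback delay $\Delta$. Then, for all tasks, contexts and times and all integers $0\le k\le U$,
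\[
\Pp_j\{\tau_j>t+k\Delta\}\le2x_j(t)^3+\exp(-g^{k+1}).
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:delay}.\end{proof}

If rates are constant after release, then $\underline\mu=\mu$ and we may take $U=\infty$. Choose $g=\sigma/96$ and $k=\lfloor\log_g\ln(2/\delta_j)\rfloor$. Both terms are then at most $\delta_j/2$ when $x_j(t)\le\delta_j\le1/2$, which gives the next statement.

\begin{corollary}\label{cor:delay}
Let the rates be constant after release, and let an oracle achieve $\Pp_j\{\tau_j>L_j\}\le\delta_j\le1/2$ for all tasks. For every speed $\sigma\ge768$ and every delay $\Delta$, PACT-V with the oracle's plan achieves
\[
\Pp_j\Big\{\tau_j>L_j+\Delta\,\frac{\ln\ln(2/\delta_j)}{\ln(\sigma/96)}\Big\}\le\delta_j\quad\text{for all tasks.}
\]
The same holds with any feasible solution of \textbf{P2} as the plan.
\end{corollary}

\section{Performance Limits}
\subsection{Impact of Speed}
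\begin{proposition}[Speed Lower Bound]\label{prop:two}
For every $\sigma<2$ there are an instance with one vehicle and a plan such that no policy of speed $\sigma$ satisfies $\Pp_j\{\tau_j>t\}\le x_j(t)$ for all tasks, contexts and times.
\end{proposition}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}
The least speed at which every plan can be realized thus lies between $2$ and $16$.

\subsection{Impact of Feedback Delay}
\begin{proposition}[Delay Lower Bound]\label{prop:lower}
Let $\sigma\ge1$ and $\Delta>0$, let $k\ge1$ be an integer, and let $\ln(1/\delta)\ge\lceil16\sigma\rceil^{2k}$. There is an instance with one vehicle of constant rate, identical tasks and a common deadline $L$ with the following properties. An oracle achieves $\Pp\{\tau_j>L\}\le\delta$ for all $j$. Every policy with speed $\sigma$ and delay $\Delta$ has $\Pp\{\tau_j>L+k\Delta\}>\delta$ for some $j$.
\end{proposition}
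\begin{proof}See Appendix \ref{app:lower}.\end{proof}
Combine this with Corollary \ref{cor:delay}. For constant rates, $\sigma\ge768$ and $\ln(1/\delta)\ge\lceil16\sigma\rceil^2$, the deadline extension required in the worst case is
\[
\Theta\Big(\Delta\,\frac{\ln\ln(1/\delta)}{\ln\sigma}\Big),
\]
with absolute implied constants.

\subsection{Impact of Unknown Mobility}
Some knowledge of future availability is indispensable. Release $n$ tasks at time $0$ with deadline $2$. During $[0,1]$ they share one vehicle of rate $1$. During $[1,2]$ all but one of them have a private vehicle of rate $1$. An oracle that knows the exception gives every task miss probability $1/e$. Under a policy of speed $\sigma$ that does not know it, some task is completed by time $1$ with probability at most $\sigma/n$. This task may be the exception, so matching the oracle requires $\sigma\ge(1-1/e)n$.

\section{Conclusion}
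For memoryless service with known rates and independent arrivals, a linear relaxation describes the achievable deadline-miss probabilities of a shared vehicular cloud up to a constant factor in speed, and a simple priority rule attains them. With constant rates and a larger constant speed-up, delayed feedback adds a number of waiting periods that is doubly logarithmic in $1/\delta$, and this order is optimal. The constants have not been optimized. It remains open to find the exact speed threshold between $2$ and $16$, and to decide whether speed $1+\varepsilon$ suffices under steady arrivals when deadlines may be stretched by a factor that depends only on $\varepsilon$.

\appendices
\section{Proof of Proposition \ref{prop:plan}}\label{app:plan}
\begin{proof}
Fix $j$, and condition on all contexts, the random choices of the oracle and all requirements except $Q_j$. Let $\bar W$ be the work that task $j$ would receive by time $t$ if it were never completed. The actual run agrees with that run until $\tau_j$. Hence $\tau_j>t$ exactly when $Q_j>\bar W$, and the work received by time $\min(t,\tau_j)$ is $\min(Q_j,\bar W)$. Now
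\[
\E[\min(Q_j,\bar W)\mid\bar W]=1-e^{-\bar W}=\Pp\{Q_j\le\bar W\mid\bar W\}.
\]
Averaging over everything except $\phi_j$ gives \eqref{eq:flow}. Conditions \eqref{eq:cap} and \eqref{eq:load} follow by taking expectations in \eqref{eq:shares}.
\end{proof}
The same conditioning shows, for any policy and speed, that given $\phi_j$ and $\{\tau_j>t\}$ the residual $Q_j-W_j(t)$ is exponential with mean $1$.

\section{Proof of Proposition \ref{prop:main}}\label{app:main}
We first prove a lemma that covers both algorithms. Let $\xi_j=(\phi_j,Q_j)$. Consider any policy of speed $\sigma$ that uses rule \eqref{eq:rule}, with claims that are determined by $\xi_1,\dots,\xi_n$.

A \emph{certificate} for task $j$ is a function $\alpha_v(s)\in[0,1]$ of the vehicle and the time. It \emph{holds at time $t$} if $a_{vj}(s)\ge\alpha_v(s)$ for all $v$ and almost all $s\le t$. Its \emph{mass} is
\[
G_j(\alpha,t)=\sigma\int_0^t\sum\nolimits_v\mu_{vj}(s)\alpha_v(s)\,ds .
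\]

\begin{lemma}[Claimed Capacity]\label{lem:key}
Let $\theta>0$ and assume the following.
\begin{enumerate}
\item[(C1)] There are finite numbers $S_j$, determined by $\xi_j$, such that $R_j(t):=S_j-W_j(t)\ge0$ always.
\item[(C2)] For each $j$ and $t$ there is a finite list $\mathcal H_j(t)$, determined by $\xi_j$, of pairs $(\alpha,\bar a)$ of a certificate and a vector in $[0,1]^{\V}$. Whenever task $j$ has a nonzero claim at time $t$, the list contains a pair such that $\alpha$ holds at time $t$ and $a_{vj}(t)\le\bar a_v$ for all $v$.
\item[(C3)] For all $v$ and $t$,
\[
\sum_j\E\Big[e^{2\theta S_j}\sum_{(\alpha,\bar a)\in\mathcal H_j(t)}\bar a_v\,e^{-\theta G_j(\alpha,t)}\Big]\le\frac12 .
\]
\end{enumerate}
Then, for every $j$, every $t$ and every certificate $\alpha$ determined by $\xi_j$,
\[
\E\big[\one\{\alpha\text{ holds at time }t\}\,e^{2\theta R_j(t)}\ \big|\ \xi_j\big]\le e^{2\theta S_j-\theta G_j(\alpha,t)} .
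\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:key}]
\emph{Step 1: a geometric form of the sharing rule.} Give $\V\times[0,\infty)\times[0,1]^n$ the product of counting and Lebesgue measure, written $|\cdot|$. Define
\[
C_j(s;\alpha)=\{(v,h,\zeta):h<\sigma\mu_{vj}(s),\ \zeta_j<\alpha_v(s)\},
\]
and let $C_j(s)$ be the same set for the actual claims of task $j$. Allot each point $(v,h,\zeta)$ of $\bigcup_jC_j(s)$ to the first task, in the order of vehicle $v$, whose set contains it. If $h<\sigma\mu_{vj}(s)$ and $i\succ_vj$, then also $h<\sigma\mu_{vi}(s)$. A point of $C_j(s)$ is therefore allotted to $j$ exactly when $\zeta_i\ge a_{vi}(s)$ for all $i\succ_vj$. By \eqref{eq:rule}, the points allotted to $j$ have measure $\sigma\sum_v\mu_{vj}(s)z_{vj}(s)=-\dot R_j(s)$.

\emph{Step 2: the statement to be proved by induction.} Fix a set $I$ of tasks, and for each $i\in I$ fix the value of $\xi_i$ and a certificate $\alpha^i$. Expectations below are over $(\xi_j)_{j\notin I}$. The set
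\[
A(s)=\bigcup\nolimits_{i\in I}C_i(s;\alpha^i)
\]
is not random. Let $\nu_v(s)$ be the measure of its part at vehicle $v$, and let $N(t)=\int_0^t|A(s)|\,ds$. For $j\notin I$, let $o_j(t)=\int_0^t|A(s)\cap C_j(s)|\,ds$ be the overlap of the actual claims of $j$ with $A$. Define the weights
\[
\lambda_j(t)=\begin{cases}e^{2\theta R_j(t)},&j\in I,\\ e^{-\theta o_j(t)}+\big(1-e^{-\theta o_j(t)}\big)e^{2\theta R_j(t)},&j\notin I,\end{cases}
\]
and put
\[
X(t)=\one\{\alpha^i\text{ holds at time }t\text{ for all }i\in I\}\prod\nolimits_j\lambda_j(t).
\]
Note that $X(0)=\exp(2\theta\sum_{i\in I}S_i)$ is not random. We claim that
\begin{equation}\label{eq:induct}
\E[X(t)]\le X(0)\,e^{-\theta N(t)}\qquad\text{for all }t .
\end{equation}
The lemma is the case $I=\{j\}$, because all weights are at least $1$. We prove \eqref{eq:induct} by downward induction on $|I|$. For $|I|=n$ the sums over $j\notin I$ below are empty, and no hypothesis is needed.

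\emph{Step 3: the drift.} Let $p_j(s)$ be the measure of the points of $A(s)$ that are allotted to $j$. Then $\dot R_j\le-p_j$ almost everywhere, so $\dot\lambda_j\le-2\theta p_j\lambda_j$ for $j\in I$. For $j\notin I$ we also have $p_j\le\dot o_j$, and hence
\begin{align*}
\dot\lambda_j&=\theta\dot o_je^{-\theta o_j}\big(e^{2\theta R_j}-1\big)+2\theta\dot R_j\big(\lambda_j-e^{-\theta o_j}\big)\\
&\le-2\theta p_j\lambda_j+\theta\dot o_je^{-\theta o_j}\big(e^{2\theta R_j}+1\big)\\
&\le-2\theta p_j\lambda_j+2\theta\dot o_je^{-\theta o_j}e^{2\theta R_j},
\end{align*}
where the last line uses $R_j\ge0$. If all certificates hold at time $t$, then for almost all $s\le t$ every point of $A(s)$ is allotted to some task, so $\sum_jp_j(s)=\dot N(s)$. Differentiating $e^{2\theta N}\prod_j\lambda_j$ and integrating gives
\begin{equation}\label{eq:drift}
e^{2\theta N(t)}X(t)\le X(0)+2\theta\int_0^te^{2\theta N(s)}\sum_{j\notin I}Y_j(s)\,ds,
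\qquad Y_j=\dot o_j\,e^{-\theta o_j}\,\frac{e^{2\theta R_j}}{\lambda_j}\,X .
\end{equation}
If some certificate does not hold, the left side is zero and \eqref{eq:drift} is still true.

\emph{Step 4: the error terms.} Fix $j\notin I$ and $s$. Membership in $A(s)$ does not depend on $\zeta_j$, so
\[
\dot o_j(s)\le\sum\nolimits_v\nu_v(s)\,a_{vj}(s).
\]
Condition on $\xi_j$ and take $(\alpha,\bar a)\in\mathcal H_j(s)$. Add task $j$ to $I$ with certificate $\alpha$, and denote the resulting quantities by $X^\alpha$ and $N^\alpha$. The number $\omega=\int_0^s|A(s')\cap C_j(s';\alpha)|\,ds'$ is not random, and
\[
X^\alpha(0)=X(0)e^{2\theta S_j},\qquad N^\alpha(s)=N(s)+G_j(\alpha,s)-\omega .
\]
Enlarging $A$ can only increase the overlaps, and therefore the weights, of the remaining tasks. So on the event that $\alpha$ holds at time $s$,
\[
X(s)\,e^{2\theta R_j(s)}/\lambda_j(s)\le X^\alpha(s)\qquad\text{and}\qquad o_j(s)\ge\omega .
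\]
The induction hypothesis gives
\[
e^{-\theta\omega}\,\E[X^\alpha(s)\mid\xi_j]\le X(0)\,e^{-\theta N(s)}\,e^{2\theta S_j-\theta G_j(\alpha,s)},
\]
in which $\omega$ has cancelled. By (C2), whenever $Y_j(s)\ne0$ some listed certificate holds and its $\bar a$ bounds the current claims. Summing over the list and averaging over $\xi_j$,
\[
\E[Y_j(s)]\le X(0)\,e^{-\theta N(s)}\sum_v\nu_v(s)\,\E\Big[e^{2\theta S_j}\sum_{(\alpha,\bar a)\in\mathcal H_j(s)}\bar a_v\,e^{-\theta G_j(\alpha,s)}\Big].
\]
By (C3), $\sum_{j\notin I}\E[Y_j(s)]\le\frac12X(0)e^{-\theta N(s)}\dot N(s)$. Taking expectations in \eqref{eq:drift} yields
\[
e^{2\theta N(t)}\E[X(t)]\le X(0)\Big(1+\theta\int_0^te^{\theta N(s)}\dot N(s)\,ds\Big)=X(0)\,e^{\theta N(t)},
\]
which is \eqref{eq:induct}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Take $\theta=1/4$ and $S_j=Q_j$. Then (C1) holds and $\E[e^{2\theta S_j}]=2$. Let $\mathcal H_j(t)$ consist of the single pair with $\alpha_v(s)=c_{vj}(s)$ and $\bar a_v=c_{vj}(t)$. This certificate holds at time $t$ whenever $\tau_j>t$, which gives (C2). By \eqref{eq:flow} and \eqref{eq:claim},
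\[
G_j(\alpha,t)=\frac{16}{4}\int_0^t\frac{-\dot x_j(s)}{x_j(s)}\,ds=4\ln\frac1{x_j(t)},
\]
so $e^{-\theta G_j(\alpha,t)}=x_j(t)$. Since $Q_j$ is independent of $\phi_j$, the left side of (C3) equals $\sum_j2\,\E[y_{vj}(t)]/4$. This is at most $1/2$ by \eqref{eq:load}.

Lemma \ref{lem:key}, averaged over $Q_j$, now gives
\[
\E_j\big[\one\{\tau_j>t\}e^{R_j(t)/2}\big]\le2x_j(t).
\]
Given $\phi_j$ and $\{\tau_j>t\}$, the residual $R_j(t)$ is exponential with mean $1$. The left side is therefore $2\,\Pp_j\{\tau_j>t\}$, which proves the first bound. The second follows from $z_{vj}(t)\le c_{vj}(t)\one\{\tau_j>t\}$. The last statement follows from Proposition \ref{prop:plan}.
\end{proof}

For Remark 3, multiplying $y_{vj}$ by $\mu_{vj}/(\rho\hat\mu_{vj})\le1$, with $0/0=0$, turns a plan for $\mu$ into a plan for $\rho\hat\mu$ with the same $x$. Apply Lemma \ref{lem:key} to the nominal work computed from the rates $16\rho\hat\mu$. The lemma does not use the rule that determines completions, so this is allowed. The nominal work is at most the true work at speed $16\rho$. Hence (C1) holds, and $R_j(t)$ is at least the true residual, which is all that the last step needs.

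\section{Proof of Proposition \ref{prop:delay}}\label{app:delay}
\begin{proof}
We apply Lemma \ref{lem:key} with $\sigma=96g$ and $\theta=1/(4g)$.

\emph{Step 1: total work.} Let $\kappa_j$ be the least integer $\kappa\ge0$ with $Q_j\le g^{\kappa+1}$, and set $S_j=g^{\kappa_j+1}$. If $W_j$ reaches $S_j$, the task has been completed. It is then either withdrawn at once, or paused and withdrawn by the end of the pause. So (C1) holds. Moreover, a task that is claiming has made at most $\min(\kappa_j,U)$ pauses. We have $e^{2\theta S_j}=\exp(g^{\kappa_j}/2)$, and $\Pp\{\kappa_j=\kappa\}\le\exp(-g^\kappa)$ for $\kappa\ge1$. Since $g\ge8$,
\begin{equation}\label{eq:moment}
\E\Big[e^{2\theta S_j}\sum_{u=0}^{\kappa_j}8^u\Big]\le e^{1/2}+9e^{-4}+\sum_{\kappa\ge2}8^{\kappa+1}e^{-8^\kappa/2}<2 .
\end{equation}

\emph{Step 2: certificates.} The pauses occur at random clock values, which we record approximately. Assign to the clock value $s$ the \emph{block}
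\[
\beta(s)=\lfloor3\log_2(1/x_j(s))\rfloor .
\]
This is nondecreasing in $s$, and within one block $\ln(1/x_j)$ increases by at most $(\ln2)/3$.

Fix $s\ge0$, an integer $0\le u\le U$, and integers $0\le\beta_1\le\dots\le\beta_u\le\beta(s)$. Call a clock value $s'\le s$ \emph{clear} if $\beta(s')\notin\{\beta_1,\dots,\beta_u\}$. For clear $s'$, let $u(s')=|\{i:\beta_i<\beta(s')\}|$ and set
\[
\alpha_v\big(s'+u(s')\Delta\big)=c_{vj}(s').
\]
Set $\alpha$ to zero at all other times. This is well defined because $s'+u(s')\Delta$ is strictly increasing. Let $\mathcal A_j(s,u)$ be the list of these certificates, one for each tuple $(\beta_1,\dots,\beta_u)$.

Suppose that the clock reaches $s$ after exactly $u$ pauses, without the task having been withdrawn. Let $\beta_1,\dots,\beta_u$ be the blocks of these pauses. A clear value $s'$ is preceded by exactly $u(s')$ pauses. The corresponding certificate therefore holds at time $s+u\Delta$.

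Since $\mu_{vj}(s'+u(s')\Delta)\ge\underline\mu_{vj}(s')$, every $\alpha\in\mathcal A_j(s,u)$ satisfies
\[
\theta\,G_j(\alpha,s+u\Delta)\ge\frac{\theta\sigma}{4}\int_{\text{clear }s'}\frac{-\dot x_j(s')}{x_j(s')}\,ds'\ge6\Big(\ln\frac1{x_j(s)}-\frac{u\ln2}{3}\Big).
\]
The number of tuples is $\binom{\beta(s)+u}{u}\le2^{\beta(s)+u}\le2^ux_j(s)^{-3}$. Consequently
\begin{equation}\label{eq:certs}
\sum_{\alpha\in\mathcal A_j(s,u)}e^{-\theta G_j(\alpha,s+u\Delta)}\le2^ux_j(s)^{-3}\cdot4^ux_j(s)^6=8^ux_j(s)^3 .
\end{equation}

\emph{Step 3: load.} For each $u\le\min(\kappa_j,U)$ with $u\Delta\le t$, put into $\mathcal H_j(t)$ all certificates of $\mathcal A_j(t-u\Delta,u)$, each paired with $\bar a_v=c_{vj}(t-u\Delta)$. By Steps 1 and 2, (C2) holds. Let $m_u=\E[e^{2\theta S_j}\one\{\kappa_j\ge u\}]$, which does not depend on $j$. Use \eqref{eq:certs}, the bound $c_{vj}x_j^3\le y_{vj}/4$, and the independence of $Q_j$ and $\phi_j$. The left side of (C3) is then at most
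\[
\sum_{u:\,u\Delta\le t}8^um_u\sum_j\frac{\E[y_{vj}(t-u\Delta)]}{4}\le\frac14\sum_{u\ge0}8^um_u\le\frac12,
\]
by \eqref{eq:load} and \eqref{eq:moment}.

\emph{Step 4: the tail.} We have $\Pp_j\{\kappa_j>k\}=\exp(-g^{k+1})$. Suppose that $\kappa_j\le k$ and $\tau_j>t+k\Delta$. Then $W_j(t+k\Delta)<Q_j\le g^{\kappa_j+1}$. By that time the task has not been withdrawn and has begun at most $\kappa_j\le k$ pauses, so its clock has reached $t$. Hence, for some $u\le\min(\kappa_j,U)$, a certificate in $\mathcal A_j(t,u)$ holds at time $t+u\Delta$. By Lemma \ref{lem:key}, \eqref{eq:certs} and \eqref{eq:moment}, the probability of this event given $\phi_j$ is at most
\[
\E\Big[e^{2\theta S_j}\sum_{u=0}^{\kappa_j}8^u\Big]\,x_j(t)^3\le2x_j(t)^3 .\qedhere
\]
\end{proof}

\section{Proofs of Propositions \ref{prop:two} and \ref{prop:lower}}\label{app:lower}
\begin{proof}[Proof of Proposition \ref{prop:two}]
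We may assume $1<\sigma<2$, because a faster system can imitate a slower one. Take one vehicle and $n$ tasks with independent release times, uniform on $[0,n]$, and rate $1$ after release. For $t\ge r_j$ set $y_j(t)=x_j(t)=e^{-(t-r_j)}$. Then
\[
\sum\nolimits_j\E[y_j(t)]\le\int_0^te^{-(t-r)}\,dr\le1,
\]
so this is a plan. A policy that realizes it has, at every time, at most one released and unfinished task in expectation.

At speed $\sigma$, completions occur at total rate at most $\sigma$. They can thus be generated by thinning a Poisson process of rate $\sigma$ that is independent of the releases. The number of released and unfinished tasks is then at least the length of the queue that uses every point of this process. For fixed $t$, as $n\to\infty$, the releases in $[0,t]$ converge in total variation to a Poisson process of rate $1$. By Fatou's lemma, the lower limit of the expected number at time $t$ is at least the mean length at time $t$ of an initially empty M/M/1 queue with arrival rate $1$ and service rate $\sigma$. This mean tends to $1/(\sigma-1)>1$ as $t\to\infty$. Taking first $t$ and then $n$ large gives a contradiction.
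\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $B=\lceil16\sigma\rceil$ and $n=\lceil\ln(1/\delta)\rceil$, so that $n\ge B^{2k}\ge256$. Release $n$ tasks at time $0$, set $L=k\Delta$, and give the vehicle rate $4n/L$. An oracle that serves the tasks one after another leaves any task unfinished at time $L$ with probability
\[
\Pp\Big\{\sum\nolimits_jQ_j>4n\Big\}\le2^ne^{-2n}\le e^{-n}\le\delta .
\]

Now take a policy with speed $\sigma$ and delay $\Delta$, and condition on its random choices. Divide $[0,L+k\Delta]$ into $2k$ rounds of length $\Delta$. The work given to each task in a round is determined by the completions that occurred by the start of that round. The total work in a round is at most $4\sigma n/k$.

Let $J_0$ be any set of $B^{2k}$ tasks. Let $J_i$ consist of the $B^{2k-i}$ tasks of $J_{i-1}$ that are given the least work in round $i$. Together they receive at most $4\sigma n/(kB)\le n/(4k)$ in that round. Suppose that all tasks of $J_{i-1}$ are unfinished when round $i$ starts. Given the past, their residual requirements are independent and exponential with mean $1$. All tasks of $J_i$ therefore survive the round with conditional probability at least $e^{-n/(4k)}$.

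It follows that the single task in $J_{2k}$ is unfinished at time $L+k\Delta$ with probability at least $e^{-n/2}$. This remains true after averaging over the random choices of the policy. Some fixed task $j$ thus satisfies
\[
\Pp\{\tau_j>L+k\Delta\}\ge e^{-n/2}/n>e^{1-n}>\delta .\qedhere
\]
\end{proof}
\end{document}
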